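# Filtering Extreme Resource Constraints in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The ExtremeLinearResource constraint requires that a selection of items respects a budget and leaves too little of it for any further item. Schichl and Sellmann achieve generalized arc-consistency for this constraint in time $O(n^2C)$, for $n$ items and budget $C$. We achieve it deterministically in time $O(n+w^{1+\varepsilon})$ for every fixed $\varepsilon>0$, where $w$ is the minimum of $C$ and the largest item cost. Under the Strong Exponential Time Hypothesis, the exponent of $w$ cannot be lowered below 1. The same running time holds for two-sided linear constraints over binary variables with integer coefficients in $[-w,w]$. Thus all variables can be filtered within the bound recently obtained for a single Subset Sum instance.

## Exhausting a Budget

We consider a filtering problem from pre-disaster planning that was introduced in (Schichl and Sellmann 2015). Strengthening another road never hurts, so a planner can restrict the search to plans that leave no further investment affordable. The ExtremeLinearResource constraint expresses this restriction. Theorem 4 of that paper achieves generalized arc-consistency (GAC) for it in time $O(n^2C)$, using the filtering of dynamic programs from (Trick 2003). An $O(nC)$ dynamic program for such maximal packings was later given in (Furini, Ljubić, and Sinnl 2017).

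Exact filtering is at least as hard as Subset Sum. That problem can be solved in time near-linear in $n+C$ (Bringmann 2017; Chan 2026), and convolution trees speed up inference for all variables of a linear equation (Kreitzberg and Serang 2021). These methods work with a range of sums that can be about $n$ times the largest cost. Very recently, (Jin and Mao 2026) and (Chen, Mao, and Zhang 2026) solved Subset Sum in time $O(n+w^{1+\varepsilon})$. Their theorems answer one feasibility question. Filtering by probing therefore multiplies $w^{1+\varepsilon}$ by the number of distinct costs.

We remove this factor and achieve GAC in deterministic time $O(n+w^{1+\varepsilon})$ (Theorem 3). The two recent papers supply the framework: lifting the costs to fixed dimension by a theorem of (Conlon, Fox, and Pham 2023), separating deep targets from boundary targets, and covering the boundary by Macbeath regions. Grouping the items and measuring volume modulo a lattice follow Jin and Mao, whose constructive form of the lifting theorem we import. Passing target sets from one group of items to the next follows Chen, Mao, and Zhang.

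For filtering, preserving feasibility is not enough, because a value may occur in only one solution. We therefore construct a cover that contains every solution of every boundary target. Within each region, we adapt the canonical subsets of (Chan 2026) so that they preserve the value of any prescribed variable. A backward pass then collects the supports.

## Problem Definition and Complexity

**Definition 1.** *Let $c_1,\dots,c_n$ and $C$ be nonnegative integers. The slack of $x\in\{0,1\}^n$ is $C-\sum_i c_ix_i$. The ExtremeLinearResource constraint holds if the slack is nonnegative and smaller than every $c_i$ with $x_i=0$. Given domains $D_i\subseteq\{0,1\}$, achieving GAC means removing exactly the values that occur in no satisfying assignment within the domains.*

Known results limit the running time we can hope for.

**Theorem 1.** *Let $w=\min\{C,\max_i c_i\}$. Under the Strong Exponential Time Hypothesis, GAC for ExtremeLinearResource cannot be achieved in time $w^{1-\varepsilon}2^{o(n)}$ for any $\varepsilon>0$.*

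*Proof.* We use the reduction of Schichl and Sellmann. Given a Subset Sum instance with target $C$, add an item of cost 1. Its value 0 survives filtering exactly when the instance is solvable. The hypothesis excludes time $C^{1-\varepsilon}2^{o(n)}$ for Subset Sum (Abboud et al. 2022). □

Most of our work concerns the following problem.

**Definition 2.** *An instance $(X,T)$ of the Support Problem has a set $X$ of $n$ items with costs $a_i\in\{1,\dots,w\}$ and a finite target set $T\subseteq\mathbb Z$. A solution is an $x\in\{0,1\}^X$ whose cost $\sum_i a_ix_i$ lies in $T$. A pair $(a,b)$ is supported if some solution has $x_i=b$ for an item of cost $a$. The task is to find the set $T^*$ of costs of solutions and all supported pairs.*

Items of equal cost are interchangeable, so the pairs determine the supports of all variables. We write $a(Y)$ for the total cost of $Y\subseteq X$.

### Conventions and Tools

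We use a word RAM whose words hold the input numbers and $\Omega(\log(nw))$ bits. All algorithms are deterministic. In Definition 2, $w$ is only an upper bound. We may therefore assume that $w\ge\sqrt n$ and that $w$ exceeds any given constant, without affecting the bound $O(n+w^{1+\varepsilon})$ for $\varepsilon\le1$. After $O(n+w)$ preprocessing, items are stored as costs with multiplicities.

Fix a small rational $\alpha\in(0,1/2]$, and put
$$s=\lceil w^\alpha\rceil,\qquad k=2^{\lceil 2/\alpha\rceil}.$$
Hidden constants may depend on $\alpha$, and $\tilde O$ hides factors $(\log w)^{O(1)}$. We write $A\lesssim B$ if $A=\tilde O(s^cB)$ for an **absolute** constant $c$. It suffices to reach time $\lesssim w$ and then choose $\alpha$ small enough.

For a set $S$ of integers, $qS$ is its $q$-fold sumset. For a convex body $B$, $\lambda B$ is its dilation. Nonempty finite sets of integers satisfy
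$$\sum_{l=1}^q(|S_l|-1)<|S_1+\dots+S_q|.\tag{1}$$
For nonempty compact convex sets, $A+E\subseteq B+E$ implies $A\subseteq B$. We call this *cancellation*. Given a linear form $f$ on $\mathbb R^r$, we abbreviate $\langle B\rangle=f(B\cap\mathbb Z^r)$.

We import three results.

**Fact 1** (Conlon, Fox, and Pham 2023; in the constructive form of Jin and Mao 2026, Theorem 2.2 and Section 5). *For every $\beta>1$ there are positive integers $\gamma,r_0$ with the following property. Let $A\subseteq\{1,\dots,\Delta\}$, and let $s$ be an integer with $\Delta^{1/\beta}\le s\le\gamma^{-1}\min\{\Delta,|A|/\log\Delta\}$. In time $\tilde O(s^2\Delta)$ one can compute a box $H=\prod_{l=1}^r[-h_l,h_l]$ with $r\le r_0$ and positive integers $h_l$, a linear form $f$ with integer coefficients, and a set $A'\subseteq A\cap\langle H\rangle$ such that*

- *$f$ is injective on $sH\cap\mathbb Z^r$,*
- *$|A\setminus\langle H\rangle|\le\gamma s\log\Delta$ and $|A'|\le\gamma s$, and*
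- *for some $\tau\in\mathbb Z^r$, every integer point of $\tau+sH$ is a subset sum of the preimages of $A'$ in $H\cap\mathbb Z^r$.*

**Fact 2** (Grötschel, Lovász, and Schrijver 1988, Chapter 6). *Consider a rational polytope in fixed dimension whose vertices have $O(\log w)$ bits. Linear optimization and separation over it reduce to each other with $\tilde O(1)$ oracle calls and time. With either oracle, the same resources suffice to find an integer point or show that none exists.*

**Fact 3** (Bringmann, Fischer, and Nakos 2022, with the witness technique of Alon and Naor 1996; see Chan 2026, Section 3.1). *For nonempty sets $S,S'$ of $O(\log w)$-bit integers, $S+S'$ and one representation of each of its elements can be computed in time $\tilde O(|S+S'|)$.*

## Formulation in Fixed Dimension

Take $\gamma,r_0$ from Fact 1 with $\beta=2/\alpha$. Put $N=6\lceil2\gamma s\log w\rceil$ and $\Delta=Nw\le w^2$. Then $N\lesssim1$ and $\gamma s\log\Delta\le N/6$.

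We replace costs by vectors $u_i$. We write $u(x)=\sum_i x_iu_i$, and $Z(Y)=\sum_{i\in Y}[0,u_i]$ for the zonotope of fractional selections from $Y$.

**Definition 3.** *For an integer $\rho\ge1$, a $\rho$-model of $X$ consists of a box $H=\prod_{l=1}^r[-h_l,h_l]$ with $r\le r_0$ and positive integers $h_l$, an integer linear form $f$, vectors $u_i\in H\cap\mathbb Z^r$, and sets $R,F\subseteq X$. We require that $f(u_i)=a_i$, that equal costs have equal vectors, and that:*

*(a) $|f|\le\gamma Nw$ on $H$.*

*(b) The reserve $R$ has at most $\gamma sN$ items. For some $\tau\in\gamma sH\cap\mathbb Z^r$, every element of $\langle\tau+sH\rangle$ is the cost of a subset of $R$.*

*(c) $\rho\le|F|=O(\rho)$, and $Z(F)$ contains a translate of $\rho'H$ with $\rho'=\Omega(\rho/N)$.*

**Lemma 1.** *Given $X$ and $\rho$, in time $\lesssim w$ we can delete $\lesssim\rho$ items so that either no item remains or we obtain a $\rho$-model of the remaining items.*

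*Proof.* Call a cost $a$ frequent if it occurs at least $N^2$ times, and rare otherwise. Put $n_a=N$ in the first case and $n_a=1$ in the second. We always delete all items of a cost together. In each round, form
$$A=\{ja: a\text{ is a remaining cost},\ 1\le j\le n_a\}.$$
If $|A|<N$, all costs are rare, and we delete the fewer than $N^3$ remaining items and stop. Otherwise apply Fact 1 and delete the rare costs outside $\langle H\rangle$. This removes fewer than $N^3$ items.

For each vertex $h$ of $H$, both $f(\tau)$ and $f(\tau+sh)$ lie in $[0,\gamma s\Delta]$. This gives (a). By injectivity, we can then tabulate $f$ on $H\cap\mathbb Z^r$ in time $\lesssim w$. Each remaining rare cost receives its preimage in $H$.

Let $a$ be frequent and $1\le d\le N/2$. At most $N/3$ of the $N/2$ pairs $(ja,(j+d)a)$ with $1\le j\le N/2$ have an entry outside $\langle H\rangle$. Hence $da=f(v_d)$ for some $v_d\in2H\cap\mathbb Z^r$. Injectivity on $4H$ gives $v_{d+1}=v_d+v_1$ for $d<N/2$. Thus $Nv_1\in4H$, and we assign $v_1\in H$ to $a$. Now $n_{a_i}u_i\in4H$ for all items.

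Realize each element $ja$ of $A'$ by $j$ items of cost $a$. These groups can be chosen disjoint, since $1+\dots+N\le N^2$. Their union $R$ satisfies (b).

It remains to obtain (c). Call a form $\varphi(z)=\sum_l\varphi_lz_l/h_l$ normalized if $\max_l|\varphi_l|=1$. For a small constant $\delta>0$, choose $O(1)$ normalized test forms such that every normalized form differs from one of them by at most $\delta/2$ on $4H$. Item $i$ is heavy for $\varphi$ if $|\varphi(n_{a_i}u_i)|>\delta$.

Suppose every test form has at least $\rho$ heavy items. Let $F$ collect $\rho$ of them for each form. Every normalized $\psi$ satisfies $\sum_{i\in F}|\psi(u_i)|\ge\rho\delta/(2N)$, whereas $|\psi|\le r$ on $H$. Comparing support functions gives (c) with $\rho'=\rho\delta/(4rN)$, and we stop.

Otherwise some test form $\varphi$ has fewer than $\rho$ heavy items. Delete them and start a new round. To count the rounds, let $\Phi$ be the size of the $\gamma s$-fold sumset of $A\cup\{0\}$. At the start of the round, Fact 1 gives $\Phi\ge(2s)^r\prod_lh_l$. At its end, every element of that sumset is the image of an integer point $z\in4\gamma sH$ with $|\varphi(z)|\le\gamma s\delta$. Count these points by fixing all coordinates except one with $|\varphi_l|=1$. The new value of $\Phi$ is at most
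$$(2\gamma\delta+1/s)(9\gamma)^{r-1}s^r\prod_lh_l .$$
For small $\delta$ and large $w$, this is at most half the old value. Since $1\le\Phi\le\gamma s\Delta+1$, there are $O(\log w)$ rounds, each deleting at most $N^3+\rho$ items. □

Fix a model and write $Z=Z(X)$. A *lift* of an integer $\sigma$ is a point $z\in\mathbb Z^r$ with $f(z)=\sigma$. We call $\sigma$ *deep* if it has a lift with $z+N^2H\subseteq Z$. The rounding argument used in both Subset Sum papers shows that nearly all variables are unconstrained near a deep integer.

**Lemma 2.** *Let $\sigma$ be deep and $t\in\sigma+\langle2kH\rangle$. Then $X\ne R$, and for all $i\in X\setminus R$ and $b\in\{0,1\}$ some selection of cost $t$ has $x_i=b$.*

*Proof.* The set $Z(R)\subseteq|R|H$ contains no translate of $N^2H$, so $X\ne R$. Write $t=f(z+h)$, where $z$ is the lift above and $h\in2kH\cap\mathbb Z^r$. Put $Y=X\setminus(R\cup\{i\})$. Since $Z\subseteq Z(Y)+(|R|+1)H$, cancellation gives
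$$z+(N^2-|R|-1)H\subseteq Z(Y).$$
In particular, $z+h-\tau-bu_i\in Z(Y)$. A basic fractional selection representing this point has at most $r$ fractional entries. Rounding them down leaves a remainder $e\in rH\cap\mathbb Z^r$. By (b), a subset of $R$ supplies the missing cost $f(\tau+e)$. □

## Covering the Remaining Solutions

Let $V=\{0\}\cup\{\pm a_i:i\in X\}$, and let $m$ be the number of distinct costs in $X$. In this section and the next we consider one *stage*. It consists of a $\rho$-model of $X$, a set $G\subseteq X$ of items to be eliminated, and a nonempty target set $T\subseteq[0,a(X)]$, with
$$|G|\lesssim\rho,\qquad \max T-\min T\lesssim\rho w,\qquad |T+kV|\lesssim w.\tag{2}$$
Put $W=\max\{\max T-\min T,\ a(G),\ a(F),\ \gamma Nw\}$, so that $W\lesssim\rho w$. Fix $t_0\in T$ and define
$$K=\{y\in Z+(2k+1)H:|f(y)-t_0|\le2W\},\qquad M(z)=(K-z)\cap(z-K).$$
For $z\in K$, the set $z+M(z)$ is the Macbeath region of $z$. Further, put
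$$L=\lceil s^{1/r}\rceil,\qquad \Lambda=\mathbb Z^r\cap\ker f,\qquad \Lambda_j=2^j\Lambda .$$
Note that $L^r\lesssim1$. The class of an integer point $z$ modulo $\Lambda_j$ is determined by $(f(z),\,z\bmod2^j)$. Let $\mu_j(E)$ be the volume of the image of $E$ in $\mathbb R^r/\Lambda_j$.

We can optimize over $Z$ with $O(m)$ arithmetic operations. Every polytope queried below arises from $Z$, explicit parallelepipeds, and halfspaces by $O(1)$ sums, intersections, and affine maps, with $O(\log w)$-bit data. By Fact 2, an optimization or integer feasibility query takes time $\tilde O(m)$, and time $\tilde O(1)$ if $Z$ is not involved. In particular, for an explicit parallelepiped $B$, binary search on $f$ lists $\langle B\rangle$ in time $\tilde O(1)$ per element. For constant $j$, the same holds for the classes of $B\cap\mathbb Z^r$ modulo $\Lambda_j$.

We need a standard volume comparison (compare Jin and Mao 2026, Lemma 9.3).

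**Lemma 3.** *If $E$ is compact and convex and $0<\theta\le1$, then $\mu_j(\theta E)\ge\theta^r\mu_j(E)$.*

*Proof.* Let $E_0$ consist of the lexicographically least point of $E$ in each class that meets $E$. This Borel set has volume $\mu_j(E)$. Suppose $x,y\in E_0$, with $y$ lexicographically smaller than $x$, and $\theta(x-y)\in\Lambda_j$. Then $(1-\theta)x+\theta y$ is a smaller point of $E$ in the class of $x$, a contradiction. So the points of $\theta E_0$ lie in distinct classes. □

**Lemma 4.** *In time $\lesssim w$ we can compute a set $T_{\rm deep}\subseteq T$ of targets to which Lemma 2 applies, and $\lesssim w/m$ regions $(z,B)$. In each region, $z\in K$ is a lift of a target and $B$ is a parallelepiped centered at 0. Moreover:*

*(i) $cH\subseteq B\subseteq M(z)\subseteq2rB$ for a constant $c>0$.*

*(ii) Every $x\in\{0,1\}^X$ with cost in $T\setminus T_{\rm deep}$ satisfies $u(x)\in z+3LB$ for some region.*

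*(iii) For every $\lambda\ge1$, the sum of $|\langle\lambda B\rangle|$ over all regions is $\lesssim\lambda^rw$. This bound does not depend on the third bound in (2).*

*Proof.* **Clustering targets.** Since $|kV|\le2kw+1<s^{\lceil2/\alpha\rceil}$, one of the sets $Q=V,2V,4V,\dots,(k/2)V$ has $|Q+Q|\le s|Q|$. Find it using Fact 3. Repeatedly take an unassigned target $\sigma$ as a center, and assign to it all unassigned targets in $\sigma+Q+Q$. As $Q=-Q$, the sets $\sigma+Q$ are disjoint. There are at most $|T+Q|/|Q|\lesssim w/|Q|\le w/m$ centers, and the assignment takes time $\lesssim w$.

Whether a center is deep is one integer feasibility query on an intersection of $2^r$ translates of $Z$. Let $T_{\rm deep}$ consist of the targets assigned to deep centers. Lemma 2 applies to them because $Q+Q\subseteq\langle2kH\rangle$.

**Growing regions.** Put $J=\lceil6r^2/\alpha\rceil+1$. For every center $\sigma$ that is not deep, and every residue vector modulo $2^J$, find a lift $z\in Z+2kH$ of $\sigma$ with that residue, if one exists. It satisfies $H\subseteq M(z)$. Starting with $j=J$, repeat the following two steps.

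1. Compute a parallelepiped $B$ centered at 0 with $B\subseteq M(z)\subseteq2rB$. Let $\|\cdot\|_B$ be the norm with unit ball $B$.
2. Search for $\ell\in\Lambda_j$ such that $\|\ell\|_B\ge L$ and $z+\ell+B/2$ meets $K$. If one exists, replace $z$ by $z+\ell/2$ and $j$ by $j-1$. Otherwise output the candidate $(z,B,j)$ and stop.

Step 1 computes a barycentric spanner (Awerbuch and Kleinberg 2008). Start with scaled unit vectors in $M(z)$. While some vertex of $M(z)$ has a coordinate of absolute value above 2 in the current basis, swap it in. The determinant doubles, so there are $O(\log w)$ swaps. Let $B$ consist of the vectors with all coordinates in $[-1/r,1/r]$. Step 2 takes $2r$ integer feasibility queries, one for each facet of $B$.

Suppose Step 2 succeeds, with $z+\ell+b\in K$ and $b\in B/2$. The new point $z'=z+\ell/2$ is the midpoint of $z+\ell+b$ and $z-b$, and $z-b+B/2\subseteq K$. Therefore $M(z')$ contains $B/4$ as well as $\pm(\ell/2+b)$. The latter vectors have norm at least $(L-1)/2$, so
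$$\operatorname{vol}M(z')\ge\Omega(L)\operatorname{vol}M(z)\ge w^{\alpha/(2r)}\operatorname{vol}M(z).$$
The volume starts at no less than $\operatorname{vol}H$ and never exceeds $\operatorname{vol}K\le w^{3r}\operatorname{vol}H$. Thus there are fewer than $J$ moves, and $j\ge1$ throughout. Each move satisfies $M(z')\supseteq M(z)/(8r)$, which proves (i).

A candidate costs time $\tilde O(m)$. Its point $z$ is a lift of $\sigma$ and is congruent to the starting point modulo $\Lambda_j$. The stopping rule gives
$$K\cap(z+B/2+\Lambda_j)\subseteq z+2LB.\tag{3}$$

**Selecting regions.** For each $j$ separately, scan the candidates with that index. Keep a candidate as a region if the class of $z$ modulo $\Lambda_j$ is unmarked. In that case, mark the classes of all integer points of $z+B/2$.

To prove (ii), let the cost of $x$ be assigned to the center $\sigma$. For some $h\in2kH\cap\mathbb Z^r$, the point $y=u(x)-h$ is a lift of $\sigma$ in $Z+2kH$, and hence in $K$. The run for the residue of $y$ produced a candidate $(z',B',j)$ with $y\in z'+\Lambda_j$. Some kept region with the same index, possibly this candidate itself, has $z'\in z+B/2+\Lambda_j$. By (3), $y\in z+2LB$. By (i), $2kH\subseteq LB$ for large $w$, and (ii) follows.

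**Disjointness.** Put $\kappa=1/(48rL)$. We claim that, for fixed $j$, the sets $z+\kappa B$ of the kept regions are disjoint modulo $\Lambda_j$. Suppose $(z,B)$ was kept before $(z',B')$, and $z+b\equiv z'+b'$ with $b\in\kappa B$ and $b'\in\kappa B'$.

The point $y=z'+b'$ satisfies $y+B'/2\subseteq K$. By (3), $y-z\in2LB$, so $z-(y-z)/(2L)\in K$. The point $z$ is a convex combination of this point and $y$, with weight $1/(2L+1)$ on $y$. Hence $B'/(4L+2)\subseteq M(z)$, and so $B'\subseteq12rLB$. It follows that the integer vector $b-b'$ lies in $B/2$. The class of $z'$ was therefore marked, a contradiction.

**Total size.** Write a point of $Z$ with $f$-value $t_0$ as $p+p'$, where $p\in Z(F)$ and $p'\in Z(X\setminus F)$. Then $p'+Z(F)\subseteq K$. By (c), $o+\rho'H\subseteq K$ for some point $o$. Put
$$K_\theta=o+\theta(K-o),\qquad \eta=(N^2+2k+1)/\rho'\lesssim1/\rho .$$
Assume first that $\eta<1/2$. Every $y\in K_{1-\eta}$ has $y+\eta\rho'H\subseteq K$, and so $y+N^2H\subseteq Z$ by cancellation. Thus a center that is not deep has no lift in $K_{1-\eta}$.

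Consequently, each set $z+B$ avoids $K_{1-2\eta}+2\Lambda$. Indeed, if $z+b+2\ell\in K_{1-2\eta}$ with $b\in B$ and $\ell\in\Lambda$, then averaging with $z-b\in K$ gives the lift $z+\ell\in K_{1-\eta}$. Since $\Lambda_j\subseteq2\Lambda$, disjointness and Lemma 3 give, for the regions with index $j$,
$$\sum\mu_j(\kappa B)\le\mu_j(K)-\mu_j(K_{1-2\eta})\le2r\eta\,\mu_j(K).$$
If $\eta\ge1/2$, the final bound follows from disjointness alone.

The unit cubes at the integer points of $K+H$ cover $K$. These points fall into at most $2^{jr}(6W+1)$ classes. Hence $\mu_j(K)\lesssim\rho w$, and $\sum\mu_j(\kappa B)\lesssim w$.

Conversely, half-open unit cubes at incongruent integer points are disjoint modulo $\Lambda_j$. By (i) and Lemma 3, the number of classes in $\lambda B\cap\mathbb Z^r$ is therefore at most
$$\mu_j(\lambda B+H)\le O(\lambda/\kappa)^r\mu_j(\kappa B).$$
Since $\kappa^{-r}\lesssim1$, summing over the regions and the $O(1)$ indices proves (iii). For $\lambda=1$ it also bounds the time spent on marking. □

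Next we show that, on $G$, all selections in a region are close to a single one.

**Lemma 5.** *For each region, in time $\tilde O(m)$ we can compute an anchor $\bar x\in\{0,1\}^G$, constant on equal costs, such that every $x\in\{0,1\}^X$ with $u(x)\in z+3LB$ satisfies*
$$\sum_{i\in G:\ x_i\ne\bar x_i}\|u_i\|_B\le16r^2L.\tag{4}$$

*Proof.* Say that $p\in[0,1]^X$ represents a point $y$ if $y\in u(p)+(2k+1)H$. We first compute a $p$ that represents $z$ and is constant on equal costs. To do so, test membership of $z$ in $Z+(2k+1)H$ by Fact 2, using an optimization oracle that treats equal costs alike. The same run is valid for the convex hull of the $\tilde O(1)$ oracle answers, so this hull contains $z$. A linear program of size $\tilde O(1)$ then gives $p$. Let $\bar x_i$ be a nearest integer to $p_i$.

Given $x$, the point $z-(u(x)-z)/(3L)$ lies in $K$, so some $x'$ represents it. By convexity,
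$$g=\frac12\left(p+\frac{x+3Lx'}{3L+1}\right)$$
represents $z$. Let $D=\{i\in G:x_i\ne\bar x_i\}$. If $i\in D$ and $x_i=1$, then $p_i\le1/2$, so $1/(8L)\le g_i\le3/4$. The case $x_i=0$ is symmetric. Thus each coordinate of $g$ in $D$ can move by $1/(8L)$ in either direction.

For any choice of signs, put $v=\sum_{i\in D}\pm u_i/(8L)$. Then $z\pm v\in Z+(2k+1)H$. Also $|f(v)|\le W$ and $|f(z)-t_0|\le W$. Hence $v\in M(z)\subseteq2rB$. Use coordinates in which $B=[-1,1]^r$. Choosing the signs to match one coordinate shows that the absolute values of the $u_i$, $i\in D$, in that coordinate sum to at most $16rL$. Summing over the coordinates gives (4). □

## Filtering Within a Region

Call $x\in\{0,1\}^G$ *close* if it satisfies (4). A close selection may still differ from the anchor in many items of small norm. The next lemma handles all close selections together.

**Lemma 6.** *There is $\lambda=\tilde O(L^3)$, with $\lambda\ge L$, such that for each region the following two passes take time $\lesssim m+|\langle2\lambda B\rangle|$.*

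- *The forward pass computes a set $\mathcal S$ of costs of subsets of $G$. It lies in a translate of $\langle\lambda B\rangle$ and contains the cost of every close selection.*
- *Given $U\subseteq\mathcal S$, the backward pass lists only supported pairs of $(G,U)$. It lists $(a_i,x_i)$ for all $i\in G$ and every close $x$ with cost in $U$.*

*Proof.* Describe a selection by the set $D$ of items on which it differs from $\bar x$. Flipping item $i$ changes the cost by $v_i=(1-2\bar x_i)a_i$. In this proof, the sum of a set of items is the sum of its $v_i$.

**Classes.** Put $\theta=16r^2L$. By (i), $0<\|u_i\|_B\le\theta$ for large $w$. For $q=1,2,4,\dots$, class $q$ contains the items with $\theta/(2q)<\|u_i\|_B\le\theta/q$. A nonempty class has $q\le2\theta W$, because $|f|\le2W$ on $B$. So there are $O(\log w)$ classes.

A close selection flips fewer than $2q$ items of class $q$. Keep up to $2q$ items of each cost in this class *active*, and freeze the others at the anchor. After permuting items of equal cost, a close selection flips only active items, and each of its pairs occurs at an active item. If class $q$ has $m_q$ distinct costs, then (1), applied to $q$ copies of the set consisting of 0 and the class's values $v_i$, gives $qm_q<|\langle\theta B\rangle|$. Hence there are $\tilde O(|\langle\theta B\rangle|)$ active items.

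**Buckets.** We partition the active items of class $q$ into $\tilde O(q)$ buckets with the following property. For every set $D$ of at most $2q$ of these items and every item $i$, there is a set $D'$ of these items that has the same sum, agrees with $D$ on $i$, and has at most $L$ items in each bucket. The partition does not depend on $D$ or $i$.

Consider a part $Y$ from which at most $d>L$ items are to be chosen. Initially there is one part and $d=2q$. Sort $Y$ by $v_i$ and build a balanced binary tree of intervals over it. For each interval $I$ and $j\le L$, compute the set $\Sigma_j(I)$ of sums of $j$ items of $I$. Store one *canonical* $j$-subset for each sum. Fact 3 lets us do this from the leaves upward.

Color $Y$ with $L$ colors so that every canonical subset has $O(\log w)$ items of each color. Under a uniformly random coloring, the number $\xi$ of items of a given color in a given canonical subset has $\mathrm E(2^\xi)\le(1+1/L)^L<3$. There are $w^{O(1)}$ subsets and colors. The method of conditional expectations, applied to the sum of all terms $2^\xi$, therefore finds the coloring in time $\tilde O(L^{c})$ per canonical subset, for an absolute constant $c$.

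Now let $D\subseteq Y$ have at most $d$ items, and let $i$ be any item. Partition $Y$ into the maximal tree intervals that contain at most $L$ items of $D$ and either avoid $i$ or equal $\{i\}$. At each depth, at most $d/L+1$ intervals fail this condition, so the partition has $O((d/L)\log w)$ intervals. In each of them, replace the items of $D$ by the canonical subset of the same size and sum. This preserves the total sum and the status of $i$, and it leaves $O((d/L)\log^2w)$ chosen items of each color.

Recurse on the color classes with this new bound $d$. Each round multiplies the number of parts by at most $L$, and $d$ by $O(\log^2w/L)$. Since $L=w^{\Omega(1)}$, we reach $d\le L$ after $O(1)$ rounds, and there are always $\tilde O(q)$ parts. The final nonempty parts are the buckets.

To bound the work, fix $j$ and a depth in the tree of a part $Y$. By sorting, $\max\Sigma_j(I)\le\min\Sigma_j(I')$ whenever $I$ precedes $I'$ and both sets are nonempty. So these sets have total size at most $|\Sigma_j(Y)|+|Y|$. Moreover, the sumset of the sets $\{0\}\cup\Sigma_j(Y)$ over all parts in a round lies in $\langle\lambda B\rangle$ for a suitable $\lambda=\tilde O(L^3)$. By (1), the total work is within the claimed bound.

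**Forward pass.** We use color coding (Alon, Yuster, and Zwick 1995). Number the items of a bucket consecutively. Any $L$ or fewer of these numbers are distinct modulo some $p\le P$, where $P=O(L^2\log w)$. This holds because the product of their differences is smaller than $2^{P-1}\le\operatorname{lcm}(1,\dots,P)$.

Build a tree in which each node accepts certain sets of items and stores the set $S$ of their sums:

- A leaf is a nonempty residue class of a bucket modulo some $p\le P$. It accepts its subsets of size at most one.
- For each bucket and each $p$, the leaves are combined by binary sum nodes. A sum node accepts the unions of one accepted set from each child and stores $S_1+S_2$.
- Each bucket has a choice node, which accepts whatever is accepted for some $p$ and stores the union of the corresponding sets.
- A balanced tree of sum nodes combines the buckets of all classes.

The children of a sum node involve disjoint items, so every stored number is the sum of an actual set. Every bucket accepts all its subsets of size at most $L$. Therefore, for every close selection that flips only active items and every active item $i$, the root accepts a set with the same sum and the same status of $i$.

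An accepted set has at most $P$ items per bucket, so its total norm is $\tilde O(P\theta)=\tilde O(L^3)$. Choose $\lambda$ at least this large. Then $S_{\rm root}\subseteq\langle\lambda B\rangle$. Let $\mathcal S$ be $S_{\rm root}$ shifted by the cost of the anchor.

**Backward pass.** Give the root the set $U$ shifted back by the cost of the anchor. A sum node holding $U'$ passes $S_1\cap(U'-S_2)$ and $S_2\cap(U'-S_1)$ to its children. A choice node passes $S_l\cap U'$ to child $l$. By induction, each node receives exactly the sums that it contributes in some derivation of an accepted selection with cost in $U$.

Every derivation uses exactly one leaf containing a given active item $i$. At a leaf that receives $U'$, report the flipped value of $i$ if $v_i\in U'$. Report its anchor value if $0\in U'$ or if $v_{i'}\in U'$ for another item $i'$ of the leaf. This lists pairs as required.

All stored sets contain 0. So every sumset formed at a node, in either pass, lies in $S-S$, and within a bucket it lies in the corresponding difference set of the bucket. Take all buckets, or all nodes at one depth above them. The sumset of their sets $S-S$ lies in $\langle2\lambda B\rangle$. By (1), their total size is at most $|\langle2\lambda B\rangle|$ plus the number of active items. Each bucket has $O(P^2)\lesssim1$ nodes, and Fact 3 gives the time bound. □

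## Linear and Extreme Constraints

**Theorem 2.** *For every fixed $\varepsilon>0$, the Support Problem with $T$ contained in an interval of length $w$ can be solved deterministically in time $O(n+w^{1+\varepsilon})$.*

*Proof.* Put $X_0=X$. For $j\ge1$, obtain $X_j$ from $X_{j-1}$ by Lemma 1 with $\rho=2^j$. A nonempty $X_j$ has at least $2^j$ items, so we reach the empty set after $O(\log w)$ steps. The groups $G_j=X_j\setminus X_{j+1}$ satisfy $|G_j|\lesssim2^j$. Call a cost *reserved* if it occurs in the reserve of one of the models. There are $\lesssim1$ reserved costs.

We construct target sets $T_0=T,T_1,\dots$. We always discard from $T_j$ the numbers outside $[0,a(X_j)]$, and we stop when $X_j$ or $T_j$ is empty. Since $|G_0|\lesssim1$, ordinary dynamic programming finds all costs of subsets of $G_0$ in time $\lesssim w$. Subtracting them from $T_0$ gives $T_1$, which lies in an interval of length $\lesssim w$.

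For $j\ge1$, apply Lemmas 4 and 5 and the forward pass of Lemma 6 to the stage $(X_j,G_j,T_j)$. For each region, compute
$$E=T_j\cap\big(f(z)+\langle3LB\rangle\big),\qquad E'=E-\mathcal S .$$
Let $T_{j+1}$ be the union of the sets $E'$.

We check (2) for the next stage. The diameter of $T_{j+1}$ is at most $w+a(G_0\cup\dots\cup G_j)\lesssim2^jw$. Each set $E'+kV$ lies in a translate of $\langle O(\lambda)B\rangle$. Since $\lambda^r\lesssim1$, Lemma 4(iii) gives $|T_{j+1}+kV|\lesssim w$, and $V$ can only shrink in the next stage. This estimate does not use the previous bound on $|T_j+kV|$, so the losses do not compound. Each stage takes time $\lesssim w$.

Now we go backward. For each $j$ we compute $T_j^*$ and a list of supported pairs of $(X_j,T_j)$ that includes every supported pair with unreserved cost. This is trivial for the last index. For an earlier $j\ge1$, start with the list for $j+1$ and proceed as follows.

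1. Put $T_{\rm deep}$ into $T_j^*$. If it is nonempty, list both pairs for every unreserved cost in $X_j$.
2. For each region, let $E^*=E'\cap T_{j+1}^*$. Add $E\cap(\mathcal S+E^*)$ to $T_j^*$, and list the pairs returned by the backward pass for $U=\mathcal S\cap(E-E^*)$.

All these sumsets lie in translates of $\langle O(\lambda)B\rangle$, so the time is again $\lesssim w$.

Everything reported is correct. For Step 1 this is Lemma 2. In Step 2 we combine actual selections from the disjoint sets $G_j$ and $X_{j+1}$. Inherited pairs remain supported, because every element of $T_{j+1}$ is an element of $T_j$ minus the cost of a subset of $G_j$.

Conversely, let $x$ be a solution of $(X_j,T_j)$ with cost $t$. If $t\in T_{\rm deep}$, Step 1 reports $t$ and all pairs of $x$ with unreserved cost. Otherwise Lemma 4(ii) gives a region with $u(x)\in z+3LB$, so $t\in E$. By Lemma 5, the restriction of $x$ to $G_j$ is close, so its cost $t'$ lies in $\mathcal S$. The restriction to $X_{j+1}$ has cost $t-t'\in E^*$, and hence $t'\in U$. Thus Step 2 reports $t$ and the pairs of $x$ on $G_j$. Its pairs on $X_{j+1}$ with unreserved cost are inherited.

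For $j=0$ we inherit the list, and we find $T_0^*$ by adding the subset costs of $G_0$ to $T_1^*$ and intersecting with $T_0$. Repeating this with one variable of $G_0$ fixed decides each pair in $G_0$. This takes time $\lesssim w$.

Only the reserved costs remain. The procedure above computes $T^*$ exactly on every instance of the theorem. To decide a pair $(a,b)$ with reserved cost, we run it afresh with one item of cost $a$ removed and with targets $T-ab$. There are $\lesssim1$ such runs. The total time is $O(n)+\tilde O(s^cw)$ for an absolute constant $c$, and we choose $\alpha<\varepsilon/c$. □

**Corollary 1.** *For every fixed $\varepsilon>0$, GAC for a constraint $b_1\le\sum_ia_ix_i\le b_2$ with binary variables, integer bounds, and integer coefficients in $[-w,w]$ can be achieved deterministically in time $O(n+w^{1+\varepsilon})$.*

*Proof.* Substitute the fixed variables and complement those with negative coefficients. A free variable with coefficient 0 keeps both values exactly when the constraint is feasible. If $b_2-b_1\le w$, apply Theorem 2. Otherwise, note that the prefix sums of any set $Y$ of items increase in steps of at most $w$. An interval longer than $w$ therefore contains the cost of a subset of $Y$ exactly when it meets $[0,a(Y)]$. This decides each value in constant time. □

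The extreme constraint has one further difficulty: the slack that is allowed when an item is skipped depends on that item. It turns out that $O(\log w)$ additional feasibility questions resolve this.

**Theorem 3.** *For every fixed $\varepsilon>0$ and arbitrary domains, GAC for the ExtremeLinearResource constraint can be achieved deterministically in time $O(n+w^{1+\varepsilon})$, where $w=\min\{C,\max_ic_i\}$.*

*Proof.* Let $C'$ be the budget left after paying for the items fixed to 1. If $C'<0$, the constraint fails. Fix free items of cost 0 to 1, and free items of cost above $C'$ to 0. This loses no satisfying assignment. The remaining free items form a set $X$ with costs in $\{1,\dots,w\}$. If their total cost is at most $C'$, the only candidate selects all of them, and we check it directly.

Otherwise every satisfying assignment skips an item of $X$, so its slack is below $w$. Let $g$ be the minimum of $w$ and the costs of the items fixed to 0. If $g=0$, the constraint fails. Call a subset of $X$ admissible if its cost lies in $(C'-g,C']$. Every satisfying assignment selects an admissible set. Conversely, an admissible set extends to a satisfying assignment by adding items of $X$ as long as they fit. This never adds an item whose cost exceeds the initial slack.

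Consequently, $x_i=1$ has support exactly when some admissible set contains $i$. If $c_i\ge g$, then $x_i=0$ has support exactly when some admissible set omits $i$. One application of Theorem 2 decides all these cases. It also decides feasibility, which settles the fixed variables.

It remains to treat $x_i=0$ for $c_i<g$. Let $\mathcal P(Y,d)$ state that some subset of $Y$ has cost in $(C'-d,C']$. By the same extension argument, the value has support exactly when $\mathcal P(X\setminus\{i\},c_i)$ holds. If $j\in Y$ and $c_j\le d$, then
$$\mathcal P(Y,d)\iff\mathcal P(Y\setminus\{j\},d+c_j),\tag{5}$$
because $(C'-d,C']\cup(C'-d-c_j,C'-c_j]=(C'-d-c_j,C']$.

Number the items of $X$ as $1,\dots,n'$ by nondecreasing cost, using counting sort, and put $P_i=c_1+\dots+c_i$. Applying (5) to the items before $i$ shows that $\mathcal P(X\setminus\{i\},c_i)$ is equivalent to
$$\mathcal P_i:=\mathcal P(\{i+1,\dots,n'\},P_i).$$
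The statement $\mathcal P_{n'}$ is true, since $P_{n'}>C'\ge0$. If $c_{i+1}\le P_i$, then (5) gives $\mathcal P_i\iff\mathcal P_{i+1}$. At every other index $i<n'$ we have $P_i<w$ and $P_{i+1}>2P_i$, so there are only $O(\log w)$ such indices. We decide each of them by Theorem 2, with fewer than $w$ targets, and fill in the remaining answers by one backward scan.

All calls can take their input from one table of multiplicities, so the $O(n)$ preprocessing is paid once. Using Theorem 2 with $\varepsilon/2$ absorbs the factor $\log w$. □

## Conclusion

We improved the time for exact filtering of the ExtremeLinearResource constraint from $O(n^2C)$ to $O(n+w^{1+\varepsilon})$, and obtained the same bound for two-sided linear constraints over binary variables. The algorithm is deterministic. Under the Strong Exponential Time Hypothesis, the exponent of $w$ is optimal up to the arbitrarily small $\varepsilon$. The result is asymptotic: the constants depend heavily on $\varepsilon$, and we make no claim about practical performance. We leave open whether the factor $w^\varepsilon$ can be made polylogarithmic.
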